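# Matrix-vector complexity of conic convex programming in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programming (CP) problems in $n$ variables with an affine conic constraint whose matrix is available only through matrix-vector products. The variables and the constraint residual are measured in arbitrary norms. In this generality, the guarantees for penalty, subgradient and cutting-plane methods are no better than the $n$ products needed to read the whole matrix. We show that, up to logarithmic factors, the optimal number of products for a deterministic method to reach relative infeasibility $\epsilon$ is $\min\{n,(n/\epsilon)^{2/3}\}$. The upper bound holds for every pair of norms, every cone and any number of constraints. The lower bound holds for a norm built from a random forest. When the residual norm is Euclidean, we show that the optimal number is $\min\{n,\epsilon^{-2},n^{1/3}\epsilon^{-2/3}\}$, again up to a logarithmic factor. The same results hold for bilinear saddle-point problems.

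**Keywords:** Convex programming, matrix-vector complexity, arbitrary norms, level method, lower bounds

**AMS subject classification:** 90C25, 90C60, 90C47, 46B07

## 1 Introduction

We are concerned with the convex programming (CP) problem

$$f^*:=\min\{f(x): Ax-b\in\mathcal K^*,\ x\in X\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is compact and convex, $f$ is convex and continuous on $X$, $A$ is an $m\times n$ matrix, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K\subseteq\mathbb R^m$. Both spaces carry arbitrary norms. We ask how many products with $A$ and $A^T$ are needed to reduce the infeasibility to $\epsilon\|A\|D_X$, where $D_X$ is the diameter of $X$.

Lan and Monteiro [10] analyzed two penalty methods for (1), based on Nesterov's schemes [16]. Their quadratic penalty method allows any norm on $\mathbb R^n$ and a Euclidean norm on $\mathbb R^m$ [10, Theorem 15]. Their exact penalty method allows any two norms [10, Theorem 31]. Both bounds are of order $1/\epsilon$, multiplied by constants that depend on the prox-functions. For a general norm, each such constant can be as large as the square root of the dimension. With two arbitrary norms the guarantee becomes $\mathcal O(\sqrt{nm}/\epsilon)$, as it does for mirror-prox [14]. Subgradient and cutting-plane methods [15] give $\mathcal O(n/\epsilon^2)$ and $\mathcal O(n\log(1/\epsilon))$. None of these improves on the $n$ products that reveal $A$.

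Much more is known for particular norms. Sherman [20] (see also [6]) obtained a nearly dimension-free $1/\epsilon$ bound for box-simplex games, using also the entrywise absolute value of $A$. For simplex-simplex and ball-simplex games, the complexity is $\epsilon^{-2/3}$ up to logarithms, by the upper bounds of Karmarkar, O'Carroll and Sidford [8] and the lower bounds of Kornowski and Shamir [9]. For Euclidean games, [7] gives the bound $\mathcal O((\|A\|_F/\epsilon)^{2/3})$. That technique, combined with John's theorem, gives $\mathcal O((nm)^{1/3}\epsilon^{-2/3})$ for arbitrary norms. This is the best general bound we can extract from earlier work, and it is of no use once $m\ge n^2$. Even for constant $\epsilon$, these results leave the worst-case complexity anywhere between polylogarithmic and linear in the dimension.

This paper determines that complexity up to logarithmic factors. It is $\min\{n,(n/\epsilon)^{2/3}\}$ in the setting of the exact penalty method, and $\min\{n,\epsilon^{-2},n^{1/3}\epsilon^{-2/3}\}$ in the setting of the quadratic penalty method. Thus, at any fixed accuracy, a vanishing fraction of the products needed to read $A$ suffices in every geometry. On the other hand, no bound polynomial in $1/\epsilon$ and $\log(nm)$ holds for all norms. These are information-based results: only products are counted, and we do not claim that the other steps of our methods are efficient. The lower bounds concern deterministic methods.

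Our method has two stages. The first uses two theorems from the local theory of Banach spaces [4, 18, 19] to make the unknown part of $A$ small in a Euclidean sense. The second is a level method in the spirit of [11], whose centers are Steiner points as in [1]. It faces a problem whose domain and Lipschitz condition refer to different norms; such problems are studied in [2, 12]. Our lower bounds use the classical bidiagonal resisting oracle [13, 17]. Their main new ingredient is a norm in which this oracle can be sustained for nearly $n^{2/3}$ steps at constant accuracy. The idea of a random space that keeps a prescribed structure in all large quotients goes back to Szarek and Tomczak-Jaegermann [21], whose construction preserves subspaces of dimension about $\sqrt n$.

Section 2 describes the model and states the results. Section 3 collects the tools. Section 4 treats arbitrary residual norms, and Section 5 treats Euclidean ones. The Appendix contains the probabilistic estimates for the main lower bound.

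### 1.1 Notation and terminology

The given norms are both written $\|\cdot\|$, with duals $\|\cdot\|_*$, and $\|A\|:=\max\{\|Ax\|:\|x\|\le1\}$. We let $B$ be the unit ball of $\mathbb R^n$ and $B'$ the *dual* unit ball of $\mathbb R^m$. The distance to $\mathcal K^*$ in the given norm is $d_{\mathcal K^*}$.

The Euclidean norm is $|\cdot|$, and its unit ball is $B_2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Projectors are always orthogonal. For a compact convex set $K$, we write $\sigma_K$ for its support function, $K^\circ$ for its polar, and

$$w(K):=\big(\mathbb E\,\sigma_K(g)^2\big)^{1/2},$$

where $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Problem of interest

We assume that (1) is feasible, and we use the notion of approximate solution from [10].

**Definition 1** *A point $x\in X$ is an $(\epsilon_p,\epsilon_o)$-primal solution of (1) if $d_{\mathcal K^*}(Ax-b)\le\epsilon_p$ and $f(x)\le f^*+\epsilon_o$.*

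**Definition 2** *A query submits any pair $(x,y)\in\mathbb R^n\times\mathbb R^m$ and receives $(Ax,A^Ty)$. A method knows the norms, $f$, $X$, $\mathcal K$, $b$ and an upper bound on $\|A\|$. It chooses its queries and its output as deterministic functions of these data and of the earlier answers.*

After translating and scaling, we may assume that

$$X\subseteq B,\qquad\|A\|\le1.\tag{2}$$

The tolerance $\epsilon_p$ then becomes $\epsilon:=\epsilon_p/(\|A\|D_X)$, computed from the original data. We take $\epsilon\le1$.

Our upper bounds apply to the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle y,Ax-b\rangle,\tag{3}$$

where $Y\subseteq B'$ is a known compact convex set. For $z=(x,y)$ and $\bar z=(\bar x,\bar y)$, put

$$Q(\bar z,z):=\mathcal L(\bar x,y)-\mathcal L(x,\bar y),\qquad \operatorname{gap}(\bar z):=\max_{z\in X\times Y}Q(\bar z,z).$$

**Theorem 1** *Let $d:=\min\{n,m\}$.*

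*a) For any two norms, under (2), some method finds a point of $X\times Y$ with gap at most $\epsilon$ using at most*

$$C\min\Big\{d,\ \ (d/\epsilon)^{2/3}\log(2d),\ \ (nm/\epsilon)^{1/3}\log(2nm)\Big\}\tag{4}$$

*queries.*

*b) For every $n\ge C$ and $\epsilon\le c$, there are norms on $\mathbb R^n$ and $\mathbb R^m$ with $m=n^{18}$, a polyhedral cone $\mathcal K$ and a vector $b$ with the following property. Let $X=B$. Suppose that a method finds $x\in X$ with $d_{\mathcal K^*}(Ax-b)\le\epsilon$ whenever $\|A\|\le1$ and (1) is feasible. Then its worst-case number of queries is at least*

$$c\,\frac{\min\{n,(n/\epsilon)^{2/3}\}}{\log^2n}.\tag{5}$$

**Theorem 2** *Suppose that the norm on $\mathbb R^m$ is Euclidean.*

*a) For any norm on $\mathbb R^n$, the bound (4) can be replaced by $C\min\{n,\ \epsilon^{-2},\ n^{1/3}\epsilon^{-2/3}\}$.*

*b) Theorem 1(b) holds with $m=n$ and $\mathcal K^*=\{0\}$ if (5) is replaced by $c\min\{\bar n,\ \epsilon^{-2},\ \bar n^{1/3}\epsilon^{-2/3}\}$, where $\bar n:=n/\log n$.*

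The lower bounds already hold for $f=0$. The upper bounds transfer to (1) as follows, whether or not a Lagrange multiplier exists.

**Corollary 3** *Let $\Omega:=\max_Xf-\min_Xf$, and let $N$ be the applicable bound from Theorem 1(a) or 2(a). Under (2), an $(\epsilon,\epsilon_o)$-primal solution of (1) can be found with $\mathcal O(N\log(2+\Omega/\epsilon_o))$ queries.*

*Proof.* For $Y:=(-\mathcal K)\cap B'$, conic duality gives $d_{\mathcal K^*}=\sigma_Y$ (see [10, Proposition 1]). Given a level $\tau$, solve (3) to gap $\epsilon$, with $f$ replaced by zero and $X$ by $\{x\in X:f(x)\le\tau\}$. Call the run successful if its output satisfies $d_{\mathcal K^*}(A\bar x-b)\le\epsilon$. Every run with $\tau\ge f^*$ succeeds, because the saddle value is then zero.

Run once with $\tau=\max_Xf$, and then bisect $[\min_Xf,\max_Xf]$, lowering the upper endpoint after a success and raising the lower endpoint after a failure. The lower endpoint never exceeds $f^*$. Once the interval has length at most $\epsilon_o$, the last successful output is the required solution. ∎

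The same proof shows that the lower bounds apply to (3) as well.

## 3 Technical results

This section has four subsections. The first two prepare the upper bounds, and the last two prepare the lower bounds.

### 3.1 Two facts from convex geometry

We use the following published results about origin-symmetric convex bodies $K\subseteq\mathbb R^n$. Both can be found in [19].

* **The $\ell$-position** (Figiel and Tomczak-Jaegermann [4], Pisier). There is an invertible linear map $S$ with $w(SK)\,w((SK)^\circ)\le Cn\log(2n)$.
* **The low $M^*$ estimate** (Pajor and Tomczak-Jaegermann [18]). For $1\le k\le n$, there is a subspace $V$ with $\dim V\le k$ such that $|a|\le Cw(K)/\sqrt k$ for all $a\in K\cap V^\perp$.

**Lemma 4** *For any norm on $\mathbb R^n$ and $1\le k\le n$, there are a subspace $V$ with $\dim V\le k$ and an invertible linear map $S$ such that*

$$\min_{v\in V}\|x-v\|\le|Sx|\quad\forall x\in\mathbb R^n,\qquad w(SB)\le\frac{Cn\log(2n)}{\sqrt k}.$$

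*Proof.* Let $S_0$ put $B$ in $\ell$-position. Apply the low $M^*$ estimate to $(S_0B)^\circ$ to obtain $V_0$, and set $V:=S_0^{-1}V_0$. By duality,

$$\min_{v\in V}\|x-v\|=\max\{\langle a,S_0x\rangle:a\in(S_0B)^\circ\cap V_0^\perp\}\le r|S_0x|,$$

where $r:=Cw((S_0B)^\circ)/\sqrt k$. Take $S:=rS_0$. ∎

The Steiner point of a nonempty compact convex set $K$ is $s(K):=\mathbb E[\sigma_K(g)g]$. Gaussian integration by parts gives $s(K)=\mathbb E\nabla\sigma_K(g)\in K$. The next estimate is from [1]; we include its short proof.

**Lemma 5** *Let $K\supseteq K_0\supseteq\dots\supseteq K_N$ be nonempty compact convex sets, with $K=-K$ and $w(K)\le W$. If $|s(K_t)-s(K_{t-1})|\ge1$ for $t=1,\dots,N$, then $N\le CW\sqrt{\log(2+W)}$.*

*Proof.* Let $e_t$ be the unit vector in the direction of $s(K_{t-1})-s(K_t)$. The functions $\sigma_{K_{t-1}}-\sigma_{K_t}$ are nonnegative, and their sum is at most $2\sigma_K$. Hence

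$$N\le\mathbb E\sum_t\langle g,e_t\rangle(\sigma_{K_{t-1}}-\sigma_{K_t})(g)\le2\,\mathbb E\Big[\sigma_K(g)\max_t|\langle g,e_t\rangle|\Big]\le4W\sqrt{\log(2N)}.$$

The last step uses Cauchy–Schwarz and $\mathbb E\max_t\langle g,e_t\rangle^2\le4\log(2N)$. Since $\log(2N)\le N$, we get $N\le16W^2$. Substituting this into the logarithm proves the claim. ∎

### 3.2 A level method

Let $\psi_1:\mathbb R^n\to\mathbb R$ and $\psi_2:\mathbb R^m\to\mathbb R$ be convex, and put $\psi(x,y):=\psi_1(x)+\psi_2(y)$. The choices in step 1 below will be specified in each application.

**Level Method:**

0) Set $Z_0=X\times Y$ and $t=0$.

1) Choose $z_t=(x_t,y_t)\in Z_t$ and query it. Choose a known matrix $\hat A_t$, and write $\Delta_t:=A-\hat A_t$.

2) Find a saddle point $z_t^+=(x_t^+,y_t^+)$ on $X\times Y$ of
$$\mathcal L(x,y)-\langle y-y_t,\Delta_t(x-x_t)\rangle+\psi_1(x-x_t)-\psi_2(y-y_t),\tag{6}$$
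and query it.

3) Set $Z_{t+1}=\{z\in Z_t:Q(z_t^+,z)\ge\epsilon\}$. If $Z_{t+1}=\emptyset$, output a convex combination of $z_0^+,\dots,z_t^+$ with the smallest gap. Otherwise, increase $t$ by one and go to step 1.

The function (6) depends on $\Delta_t$ only through $\Delta_tx_t$ and $\Delta_t^Ty_t$, so it is known to the method. Step 3 requires only the answers at the points $z_s^+$. Each iteration therefore costs two queries. The sets $Z_t$ are compact and convex, since $Q(z_t^+,\cdot)$ is continuous and concave.

**Proposition 6** *The following statements hold.*

*a) If the method stops, its output has gap at most $\epsilon$.*

*b) Suppose that $Z_{t+1}\ne\emptyset$ and that*

$$|\langle v,\Delta_tu\rangle|\le\psi_1(u)+\psi_2(v)\tag{7}$$

*for $(u,v)=(x_t^+-x_t,\ y_{t+1}-y_t)$ and for $(u,v)=(x_{t+1}-x_t,\ y_t^+-y_t)$. Then $\psi(z_{t+1}-z_t)\ge\epsilon/2$.*

*Proof.* a) At termination, $\min_sQ(z_s^+,z)<\epsilon$ for every $z\in Z_0$. The minimax theorem gives convex weights $\lambda_s$ with $\sum_s\lambda_sQ(z_s^+,z)\le\epsilon$ on $Z_0$. As $Q$ is convex in its first argument, $\sum_s\lambda_sz_s^+$ has gap at most $\epsilon$.

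b) The inclusion $z_{t+1}\in Z_{t+1}$ and the saddle-point inequality for (6) give

$$\begin{aligned}\epsilon\le Q(z_t^+,z_{t+1})\le{}&\psi(z_{t+1}-z_t)-\psi(z_t^+-z_t)\\&+\langle y_{t+1}-y_t,\Delta_t(x_t^+-x_t)\rangle-\langle y_t^+-y_t,\Delta_t(x_{t+1}-x_t)\rangle.\end{aligned}$$

By (7), the second line is at most $\psi(z_{t+1}-z_t)+\psi(z_t^+-z_t)$. ∎

### 3.3 A resisting oracle

Consider a method that makes $T-1$ queries $(x_t,y_t)$ and outputs $x_T$. Fix $u_1\in\mathbb R^m$ in advance. After seeing query $t$, choose

$$a_t\perp x_1,\dots,x_t,\qquad u_{t+1}\perp y_1,\dots,y_t.\tag{8}$$

After seeing the output, choose $a_T\perp x_1,\dots,x_T$. Set $u_{T+1}:=0$ and

$$A:=\sum_{t=1}^T(u_t-u_{t+1})a_t^T.\tag{9}$$

By (8),

$$Ax_t=\sum_{s<t}\langle a_s,x_t\rangle(u_s-u_{s+1}),\qquad A^Ty_t=\sum_{s\le t}\langle u_s-u_{s+1},y_t\rangle a_s.$$

The right-hand sides involve only vectors chosen by round $t$. We can therefore give them as the answers to query $t$, and the resulting run is exactly the run of the method on the matrix (9).

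### 3.4 Probabilistic inequalities

We use the following standard facts. In (G1)–(G3), all Gaussian entries are independent with law $N(0,1/n)$; see [3].

* **(G1)** An $L$-Lipschitz function of the entries exceeds its mean by $u$ with probability at most $\exp(-nu^2/(2L^2))$.
* **(G2)** The largest singular value of an $n\times k$ Gaussian matrix has mean at most $1+\sqrt{k/n}$. If $k\le n$, the smallest has mean at least $1-\sqrt{k/n}$.
* **(G3)** A Gaussian vector $\gamma\in\mathbb R^n$ satisfies $\mathbb E\max_{i\le J}|\langle\gamma,q_i\rangle|\le\max_i|q_i|\sqrt{2\log(2J)/n}$.
* **(F)** (Freedman [5].) Suppose that a martingale starts at zero, has increments bounded in absolute value by $r$, and has conditional variances with sum at most $v$. Then its final absolute value exceeds $\sqrt{2vu}+2ru$ with probability at most $2e^{-u}$.

## 4 Arbitrary residual norms

This section proves Theorem 1. Subsection 4.1 gives the method, and Subsection 4.2 gives the hard instances.

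### 4.1 The upper bound

*Proof of Theorem 1(a).* The matrix can be read with $d$ queries, which gives the first bound. For the other two, we may therefore assume that the integer $k$ chosen below is less than $d$.

Apply Lemma 4 to $(\mathbb R^n,\|\cdot\|)$ and to $(\mathbb R^m,\|\cdot\|_*)$, obtaining $(V,S)$ and $(V',S')$. Put $w_1:=w(SB)$ and $w_2:=w(S'B')$. With $k$ queries, learn $A$ on $V$ and $A^T$ on $V'$. Choose any matrix $\hat A$ with $\|\hat A\|\le1$ that agrees with these answers; one exists because $A$ qualifies. The difference $\Delta:=A-\hat A$ satisfies $\|\Delta\|\le2$, $\Delta V=\{0\}$ and $\Delta^TV'=\{0\}$. Hence, for $u\in X-X$ and $v\in Y-Y$,

$$|\langle v,\Delta u\rangle|\le2\min_{u'\in V}\|u-u'\|\min_{v'\in V'}\|v-v'\|_*\le2\min\{2,|Su|\}\min\{2,|S'v|\}.\tag{10}$$

We run the Level Method with $\hat A_t=\hat A$. In each case below, we choose $\psi$ so that (10) implies (7). We also choose a linear map $\Pi$ such that $\psi(z)\ge\epsilon/2$ implies $|\Pi z|\ge1$. The center $z_t$ is any point of $Z_t$ with $\Pi z_t=s(\Pi Z_t)$. By Proposition 6 and Lemma 5, the method then stops with gap at most $\epsilon$ after at most

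$$1+CW\sqrt{\log(2+W)},\qquad W:=w(\Pi(B\times B')),\tag{11}$$

iterations.

For the second bound in (4), suppose first that $d=n$. Take

$$\psi_1(u)=4|Su|,\qquad\psi_2=0,\qquad\Pi(u,v)=\frac8\epsilon Su.$$

Let $\lambda:=\log(2n)$ and $k:=\lceil(n/\epsilon)^{2/3}\lambda\rceil$. Then

$$W=\frac{8w_1}\epsilon\le\frac{Cn\lambda}{\epsilon\sqrt k}\le\frac{Ck}{\sqrt\lambda}.$$

Since $k<n$, the bound (11) is at most $Ck$. If $d=m$, use $\psi_1=0$, $\psi_2(v)=4|S'v|$ and $\Pi(u,v)=8S'v/\epsilon$ instead.

For the third bound, let $\alpha:=w_2/w_1$ and take

$$\psi_1(u)=\alpha|Su|^2,\qquad\psi_2(v)=\frac{|S'v|^2}\alpha,\qquad\Pi(u,v)=\sqrt{\frac2\epsilon}\Big(\sqrt\alpha\,Su,\ \frac{S'v}{\sqrt\alpha}\Big).$$

Now let $\lambda:=\log(2nm)$ and $k:=\lceil(nm/\epsilon)^{1/3}\lambda\rceil$. Then

$$W\le2\sqrt{\frac{2w_1w_2}\epsilon}\le C\lambda\sqrt{\frac{nm}{\epsilon k}}\le\frac{Ck}{\sqrt\lambda},$$

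and (11) is again at most $Ck$. In each case the total number of queries is at most $Ck$. ∎

### 4.2 The lower bound

The vectors $a_t$ in (8) must be bounded on a set $X$ that is fixed in advance, and they must all be large at one point of $X$. We obtain them by walking through a random forest and projecting its labels away from the queries.

Let $c_0$ be a sufficiently small and $C_0$ a sufficiently large absolute constant. Throughout this subsection and the Appendix, $n$ is sufficiently large, $\ell$ is a positive integer, and

$$T:=\ell^2\le\frac{c_0n}{\log^2n},\qquad\Lambda:=C_0\Big(1+\frac{\ell^3\log^3n}n\Big),\qquad\beta:=n^4.\tag{12}$$

Consider $\ell$ rooted trees, each of depth $\ell$. Every non-leaf node $v$ has $2\beta$ children $(v,j,\pm)$, where $1\le j\le\beta$. The child $(v,j,\pm)$ has *index* $(v,j)$ and *label* $\pm g_{v,j}\in\mathbb R^n$. Two children with the same index have opposite labels but separate subtrees. Roots have no label. The number $M$ of nodes satisfies $\log(8M\ell)\le C\ell\log n$.

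For a leaf $\tau$, let $p_\tau$ be the sum of the labels on the path to $\tau$. Define

$$X_0:=\sum_{i=1}^\ell\operatorname{conv}\{\pm p_\tau:\tau\text{ is a leaf of tree }i\},\qquad\nu:=\sigma_{X_0}.$$

The next result is proved in the Appendix.

**Proposition 7** *The vectors $g_{v,j}$ can be chosen so that $X_0$ has nonempty interior and the following statements hold.*

*a) Every label satisfies $0.9\le|g|^2\le1.1$. Labels with distinct indices satisfy $|\langle g,g'\rangle|\le C\sqrt{\ell\log n/n}$.*

*b) For every non-leaf $v$, we have $\beta^{-1}\sum_jg_{v,j}g_{v,j}^T\preceq(4/n)I$.*

*c) For every non-leaf $v$ and every projector $P$ of rank at most $2T$, we have $\beta^{-1}\sum_j\nu(Pg_{v,j})\le\Lambda/4$.*

Fix such labels, and define the symmetric convex body

$$X:=\{x\in X_0:|\langle g,x\rangle|\le\Lambda\text{ for every label }g\}.\tag{13}$$

The depth $\ell=\sqrt T$ balances two requirements. Deep trees prevent a small subspace from aligning with many of the sums that generate $X_0$, which gives (c). Shallow trees keep the number of labels small, so that a random walk through the forest satisfies all the inequalities in (13).

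**Proposition 8** *Consider any rule that chooses $x_t\in\mathbb R^n$ as a function of $a_1,\dots,a_{t-1}$. There are vectors $a_1,\dots,a_T$ and a point $x^*\in X$ such that, for every $t$,*

$$a_t\perp x_1,\dots,x_t,\qquad\max_{x\in X}|\langle a_t,x\rangle|\le2\Lambda,\qquad\langle a_t,x^*\rangle\ge\tfrac12.\tag{14}$$

*Proof.* We walk from the root to a leaf in each tree in turn, making $T$ steps in all. Let $g_t$ be the label reached at step $t$. Before this step, let $v$ be the current node and let $P_t$ be the projector onto

$$\operatorname{span}\{x_1,\dots,x_t,g_1,\dots,g_{t-1}\}.$$

Call $j$ *good* if

$$\nu(P_tg_{v,j})\le\Lambda\quad\text{and}\quad|P_tg_{v,j}|^2\le32T/n.$$

By Proposition 7(b), the average of $|P_tg_{v,j}|^2$ over $j$ is at most $8T/n$. Together with Proposition 7(c) and Markov's inequality, this shows that at least half of the $j$ are good. Choose a good $j$ and a sign independently and uniformly, and move to the corresponding child. Set

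$$a_t:=g_t-P_tg_t,\qquad x^*:=\sum_{t=1}^Tg_t\in X_0.$$

The first relation in (14) is immediate. For $x\in X$, we have $|\langle a_t,x\rangle|\le|\langle g_t,x\rangle|+\nu(P_tg_t)\le2\Lambda$, which is the second.

We show that the remaining two claims hold together with positive probability. Conditionally on the past, $g_s$ is symmetric. By Proposition 7(b), its conditional covariance is at most $(8/n)I$.

*Membership of $x^*$ in $X$.* Fix a label $g$. Its index occurs at most once in the walk, and that occurrence contributes at most $1.1$ to $|\langle g,x^*\rangle|$. Replace this term, if present, by zero. The terms $\langle g,g_s\rangle$ then form a martingale difference sequence, bounded by $C\sqrt{\ell\log n/n}$ and with total conditional variance at most $9T/n$. Apply (F) with $u=\log(8M)$ and take a union bound. With probability at least $3/4$, every label satisfies

$$|\langle g,x^*\rangle|\le1.1+C\sqrt{\frac{T\ell\log n}n}+C\sqrt{\frac{\ell^3\log^3n}n}\le\Lambda.$$

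On this event, $x^*\in X$.

*The third relation in (14).* Since $a_t\perp g_s$ for $s<t$,

$$\langle a_t,x^*\rangle=|a_t|^2+\sum_{s>t}\langle a_t,g_s\rangle,\qquad|a_t|^2\ge0.9-32T/n\ge0.8.$$

For $s>t$, the vector $a_t$ lies in the range of $P_s$. Thus $|\langle a_t,g_s\rangle|\le|a_t|\,|P_sg_s|\le6\sqrt{T/n}$. The sum is a martingale with total conditional variance at most $9T/n$. Apply (F) with $u=\log(8T)$. With probability at least $3/4$, all $T$ sums are at most $C\sqrt{T/n}\,\log n\le0.3$ in absolute value, by (12).

Some realization of the walk lies in both events. ∎

It remains to construct the residual space. We use a second tree, in a dimension large enough to make its errors negligible.

*Proof of Theorem 1(b).* Give $\mathbb R^n$ the norm with unit ball (13). Let $q:=n^8$ and $m:=n^{18}$. Take a $q$-ary tree with $T$ levels, whose root $v_1$ is at level one. Assign unit vectors $h_v\in\mathbb R^m$ to its nodes so that $|\langle h_v,h_{v'}\rangle|\le1/q$ for $v\ne v'$. Independent normalized sign vectors have this property with positive probability: there are at most $q^{2T}$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-n^2/2}$.

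For each root-to-leaf path $\tau$, let $\omega_\tau:=\sum_{v\in\tau}h_v$. Define

$$\mathcal K:=\operatorname{cone}\{\omega_\tau\},\qquad b:=\tfrac14h_{v_1},\qquad\|r\|:=\max\Big\{\max_\tau|\langle\omega_\tau,r\rangle|,\ \frac{|r|}T\Big\}.$$

None of these data depends on the method.

Now run the resisting oracle against a method that makes $T-1$ queries, starting from $u_1:=h_{v_1}$. After query $t$, let $P_t'$ project onto $\operatorname{span}\{y_1,\dots,y_t\}$. The Gram matrix of the vectors attached to the children of $v_t$ has spectral norm at most $2$. Hence the sum of $|P_t'h_v|^2$ over these children is at most $2T$. Choose the first child $v_{t+1}$ with $|P_t'h_{v_{t+1}}|^2\le2T/q$, and set

$$u_{t+1}:=(I-P_t')h_{v_{t+1}}.$$

With this rule fixed, $x_t$ is a function of $a_1,\dots,a_{t-1}$. Choose the $a_t$ and $x^*$ by Proposition 8, and let $A$ be the matrix (9).

Since $|\omega_\tau|\le T\le n$, for every $t$ and $\tau$ we have

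$$\big|\langle u_t,\omega_\tau\rangle-\mathbf 1[v_t\in\tau]\big|\le T/q+T\sqrt{2T/q}\le2n^{-5/2}.$$

Let $j(\tau)$ be the largest $t$ with $v_t\in\tau$. The indicator above equals one exactly for $t\le j(\tau)$. It follows from (9) that

$$A^T\omega_\tau=a_{j(\tau)}+\sum_te_ta_t\quad\text{with}\quad\sum_t|e_t|\le4n^{-3/2}.$$

Also $|\langle\omega_\tau,b\rangle-1/4|\le n^{-5/2}$, and $\Lambda\le C\sqrt n$ by (12). Using (14), we obtain for large $n$

$$\Big|\langle\omega_\tau,Ax-b\rangle-\Big(\langle a_{j(\tau)},x\rangle-\tfrac14\Big)\Big|\le\tfrac18\qquad\forall x\in X,\ \forall\tau.\tag{15}$$

We draw three conclusions.

* For $x\in X$, we have $|\langle\omega_\tau,Ax\rangle|\le4\Lambda$ and $|Ax|\le4T\Lambda$. Hence $\|A\|\le4\Lambda$.
* By (14) and (15), $\langle\omega_\tau,Ax^*-b\rangle\ge1/8$ for all $\tau$. Hence $x^*$ is feasible.
* For the path $\tau=(v_1,\dots,v_T)$, we have $\langle a_{j(\tau)},x_T\rangle=\langle a_T,x_T\rangle=0$. So the output $x_T\in X$ satisfies $\langle\omega_\tau,Ax_T-b\rangle\le-1/8$, and therefore $d_{\mathcal K^*}(Ax_T-b)\ge1/8$.

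After dividing $A$ and $b$ by $4\Lambda$, we have a feasible instance satisfying (2) on which the output has infeasibility at least $1/(32\Lambda)$.

Finally, for a small constant $c_1\le c_0$, take

$$\ell:=\Big\lfloor\sqrt{c_1\min\{n,(n/\epsilon)^{2/3}\}}\Big/\log n\Big\rfloor.$$

For large $n$ we have $\ell\ge1$, and (12) holds. Moreover, $\epsilon\Lambda\le C_0(\epsilon+c_1^{3/2})<1/32$ when $\epsilon$ and $c_1$ are small enough. Thus at least $T=\ell^2$ queries are needed, which proves (5). ∎

The two halves of Theorem 1 meet at the same quantity. The first stage of the method gains a factor $T^{-1/2}$ and the second a factor $T^{-1}$, against a product of Gaussian widths of order $n\log n$. The resulting accuracy $n/T^{3/2}$ agrees with $1/\Lambda$ up to logarithms once $T\ge n^{2/3}$.

## 5 Euclidean residual norms

This section proves Theorem 2. The lower-bound construction also yields a result for square matrices with two arbitrary norms.

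### 5.1 The upper bound

The argument combines John's theorem with an idea from [7]: a step that fails to make progress must reveal a large part of the Frobenius norm of $A$.

*Proof of Theorem 2(a).* Choose coordinates in which $B_2$ is the ellipsoid of least volume containing $B$. By John's theorem, $I=\sum_i\mu_ie_ie_i^T$ for some points $e_i\in B$ and weights $\mu_i\ge0$ with sum $n$. Therefore

$$\|A\|_F^2=\sum_i\mu_i|Ae_i|^2\le n.$$

Run the Level Method with $\psi(z)=L|z|^2/2$, where $L:=(n\epsilon)^{1/3}$. Let $z_{t+1}$ be the Euclidean projection of $z_t$ onto $Z_{t+1}$. Take $\hat A_t:=AP_t$, where $P_t$ projects onto the span of $x_0,x_0^+,\dots,x_{t-1}^+,x_t$.

Suppose that $Z_N\ne\emptyset$. On the two vectors $u$ in Proposition 6(b), the matrix $\Delta_t$ acts as $A(P_{t+1}-P_t)$. Hence (7) holds unless $\|A(P_{t+1}-P_t)\|_2>L$. Since

$$\sum_t\|A(P_{t+1}-P_t)\|_F^2\le\|A\|_F^2\le n,$$

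there are at most $n/L^2$ exceptional steps. Every other step has $|z_{t+1}-z_t|^2\ge\epsilon/L$. Because $z_N\in Z_{t+1}$ for $t<N$, the projection inequality gives

$$\sum_{t<N}|z_{t+1}-z_t|^2\le|z_0-z_N|^2\le8.$$

Thus $N\le n/L^2+8L/\epsilon=9n^{1/3}\epsilon^{-2/3}$.

The classical bound $\epsilon^{-2}$ follows in the same way. Take $\hat A_t=0$, $\psi_1=0$ and $\psi_2(v)=2|v|$, and choose $z_{t+1}\in Z_{t+1}$ to minimize $|y_{t+1}-y_t|$. Each step has $|y_{t+1}-y_t|\ge\epsilon/4$, and the squares of these lengths sum to at most $4$. So $N\le64/\epsilon^2$. The bound $n$ comes from reading $A$. ∎

### 5.2 The lower bound

Here a single deep tree suffices. For $0\le j\le T$, let $\mathbf 1_j\in\mathbb R^T$ consist of $j$ ones followed by zeros.

**Proposition 9** *Let $n$ be sufficiently large, $1\le T\le c\bar n$ and $\rho:=CT/\sqrt{\bar n}$. There are a symmetric convex body $X\subseteq\mathbb R^n$ and a deterministic rule with the following property. The rule successively receives subspaces $V_1,\dots,V_T$ of dimension at most $T$ and returns vectors $a_t\perp V_t$. The matrix $R$ with rows $a_t^T$ satisfies*

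$$\mathbf 1_T\in RX\subseteq\operatorname{conv}\{\pm\mathbf 1_j:0\le j\le T\}+\rho B_2.\tag{16}$$

*Proof.* Take a tree of depth $T$ in which every non-leaf has $\beta=n^4$ children. Give the non-root nodes independent $N(0,I/n)$ labels, and define the path sums $p_\tau$ as before. Put $\delta:=C\sqrt{T/\bar n}\le1/4$. By (G1), (G2) and a union bound, we can fix labels with two properties.

* The Gram matrix of the labels on the union of any two root-to-leaf paths is within $\delta$ of the identity in spectral norm. (There are at most $\beta^{2T}$ such unions, each with at most $2T$ labels.)
* At each non-leaf, the average of $gg^T$ over the labels of its children is at most $(4/n)I$. (Each node fails with probability at most $e^{-\beta/8}$.)

The rule walks down the tree, visiting labels $g_1,\dots,g_T$. Let $P_t$ project onto $V_t$, and write

$$\zeta_t:=P_tg_t,\qquad\theta:=\frac n{16T},\qquad H_t:=\exp\Big(\theta\sum_{s\le t}\zeta_s\zeta_s^T\Big).$$

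By the second property and Markov's inequality, some child satisfies both

$$|\zeta_t|^2\le\frac{16T}n\quad\text{and}\quad\zeta_t^TH_{t-1}\zeta_t\le\frac{16}n\operatorname{tr}H_{t-1}.$$

Move to the first such child and return $a_t:=g_t-\zeta_t$.

Since $\theta|\zeta_t|^2\le1$, we have $\exp(\theta\zeta_t\zeta_t^T)\preceq I+2\theta\zeta_t\zeta_t^T$. The Golden–Thompson inequality $\operatorname{tr}e^{E+F}\le\operatorname{tr}(e^Ee^F)$ for symmetric matrices gives $\operatorname{tr}H_t\le(1+2/T)\operatorname{tr}H_{t-1}$. Thus $\operatorname{tr}H_T\le e^2n$. The matrix with rows $\zeta_t^T$ therefore has spectral norm at most $\sqrt{(2+\log n)/\theta}\le\delta$.

Together with the first property, this shows that the singular values of $R$ lie in $[1/2,2]$. It also shows that, if the path to $\tau$ shares exactly $j$ labels with the walk, then

$$|Rp_\tau-\mathbf 1_j|\le\delta\sqrt T+\delta|p_\tau|\le3\delta\sqrt T.$$

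Set $X:=\operatorname{conv}\{\pm p_\tau\}+6\delta\sqrt T\,B_2$. The inclusion in (16) holds with $\rho=15\delta\sqrt T$. For the leaf $\tau$ reached by the walk, the system $R\xi=\mathbf 1_T-Rp_\tau$ has a solution with $|\xi|\le6\delta\sqrt T$. Then $p_\tau+\xi\in X$ and $R(p_\tau+\xi)=\mathbf 1_T$. ∎

*Proof of Theorem 2(b).* Give $\mathbb R^n$ the norm whose unit ball is the body $X$ of Proposition 9. In the resisting oracle, obtain $a_t$ from that proposition with $V_t=\operatorname{span}\{x_1,\dots,x_t\}$. Choose $u_1,\dots,u_T$ orthonormal and satisfying (8), which is possible because $2T\le n=m$. Set $b:=u_1$.

Define $D:\mathbb R^T\to\mathbb R^T$ by $(D\xi)_t:=\xi_t-\xi_{t-1}$, with $\xi_0:=0$. Then (9) reads

$$Ax=\sum_t(DRx)_t\,u_t.\tag{17}$$

A point $x^*\in X$ with $Rx^*=\mathbf 1_T$ satisfies $Ax^*=b$. Since $|D\mathbf 1_j|\le\sqrt2$ and $\|D\|_2\le2$, relation (16) gives $\|A\|\le2(1+\rho)$.

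The coordinates of $b-Ax_T$ along $u_1,\dots,u_T$ sum to $1-\langle a_T,x_T\rangle=1$. Hence $|b-Ax_T|\ge T^{-1/2}$. After normalization, the output has infeasibility at least

$$\frac1{2\sqrt T(1+\rho)}\ge\frac c{\sqrt T+T^{3/2}/\sqrt{\bar n}}.$$

This exceeds $\epsilon$ when $T$ is the integer part of a small constant times $\min\{\bar n,\epsilon^{-2},\bar n^{1/3}\epsilon^{-2/3}\}$. ∎

Applying Proposition 9 in both spaces shows that polynomial dependence on the dimension already occurs for square linear systems at constant accuracy.

**Corollary 10** *Theorem 1(b) holds with $m=n$ and $\mathcal K^*=\{0\}$ if (5) is replaced by $c\min\{\bar n,\sqrt{\bar n/\epsilon}\}$.*

*Proof.* Repeat the preceding construction, but give the residual space the norm whose dual unit ball is $X$. Obtain $u_t$ from the rule of Proposition 9 applied to $\operatorname{span}\{y_1,\dots,y_{t-1}\}$. In particular, $b=u_1$ does not depend on the method. Let $R'$ have rows $u_t^T$.

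By (17), the system remains feasible and $\langle y,Ax\rangle=\langle R'y,DRx\rangle$. We have $|\langle\mathbf 1_i,D\mathbf 1_j\rangle|\le1$ and $|D^T\mathbf 1_i|\le1$, so (16) gives $\|A\|\le2(1+\rho)^2$. A point $y^*\in X$ with $R'y^*=\mathbf 1_T$ shows that

$$\|b-Ax_T\|\ge\langle y^*,b-Ax_T\rangle=1.$$

The normalized infeasibility is therefore at least $c/(1+T^2/\bar n)$, and the claim follows. ∎

Theorem 1 is sharp when the complexity is expressed in terms of $n$ alone, and Theorem 2 is sharp even for $m=n$. When $m=n$ and both norms are arbitrary, a gap remains between the order $\sqrt{n/\epsilon}$ of Corollary 10 and the order $(n^2/\epsilon)^{1/3}$ in (4). We also do not know whether randomization can improve the exponent $2/3$ in Theorem 1.

## Appendix

*Proof of Proposition 7.* Let the $g_{v,j}$ be independent $N(0,I/n)$ vectors. The path sums span $\mathbb R^n$ almost surely, so $X_0$ has nonempty interior. We show that each of the remaining properties holds with probability tending to one as $n\to\infty$, uniformly in $\ell$ subject to (12).

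A *segment* is a nonempty set of consecutive non-root nodes on a root-to-leaf path. Its *sum* is the sum of its labels. There are at most $M\ell$ segments, and $\log(M\ell)\le C\ell\log n\le C\sqrt n$.

*Step 1: statements (a) and (b).* The sum of a segment of length $k$ has law $N(0,kI/n)$. Its squared norm lies outside $[0.9k,1.1k]$ with probability at most $2e^{-cn}$. By a union bound, we may assume that this happens for no segment. Thus every label has the norm stated in (a), and every segment sum has norm at most $2\sqrt\ell$.

Conditionally on a label $g$, its inner product with a label of another index has law $N(0,|g|^2/n)$. A union bound over at most $M^2$ pairs completes (a). By (G1) and (G2), statement (b) fails at a given node with probability at most $e^{-\beta/8}$. A union bound over the nodes proves (b).

*Step 2: few segments are heavy.* Call segments *independent* if no index occurs in two of them. Given $n$ independent segments, divide each sum by the square root of its length, and use the results as the columns of a matrix $\Gamma$. This $n\times n$ matrix has independent $N(0,1/n)$ entries.

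The function

$$F(\Gamma):=\sup\{\|P\Gamma\|_F:P\text{ is a projector of rank at most }2T\}$$

is $1$-Lipschitz in the Frobenius norm. By (G2), $\mathbb EF\le\sqrt{2T}\,\mathbb E\|\Gamma\|_2\le2\sqrt{2T}$. There are at most $(M\ell)^n$ families of $n$ segments. Apply (G1) with $u=2\sqrt{\log(M\ell)}$. Outside an event of probability $(M\ell)^{-n}$, every independent family satisfies

$$F(\Gamma)^2\le C_1T\log n,\tag{18}$$

where $C_1$ is an absolute constant.

Fix any projector $P$ of rank at most $2T$. Call a segment with sum $p$ *heavy* if

$$|Pp|^2>C_1\ell T\log n/n.$$

By (18), there is no independent family of $n$ heavy segments.

*Step 3: the Gaussian average.* Choose a maximal independent family of heavy segments, and mark every node whose index occurs in it. At most $2n\ell$ nodes are marked. Split each root-to-leaf path just after its deepest marked node; if it has none, the first part is empty.

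The first part is determined by that node. Its sum therefore takes at most $2n\ell+1$ values, each of norm at most $2\sqrt\ell$. The second part contains no marked node, so by maximality it is empty or not heavy. Its sum takes at most $M$ values.

Let $\gamma\sim N(0,I/n)$ be independent of the labels. Apply (G3) to the two parts and add over the $\ell$ trees. Since $T=\ell^2$, we get

$$\begin{aligned}\mathbb E_\gamma\,\nu(P\gamma)&\le C\ell\left(\sqrt\ell\,\sqrt{\frac{\log n}n}+\sqrt{\frac{\ell T\log n}n}\,\sqrt{\frac{\ell\log n}n}\right)\\&=C\left(\sqrt{\frac{\ell^3\log n}n}+\frac{\ell^3\log n}n\right)\le\frac\Lambda8.\end{aligned}\tag{19}$$

On the events of Steps 1 and 2, this holds for all such $P$ simultaneously.

*Step 4: the average over the children.* For a non-leaf $v$, define $\nu_v$ in the same way as $\nu$, but with the labels of the children of $v$ replaced by zero. Then $\nu_v$ is independent of $(g_{v,j})_{j\le\beta}$. Only one tree is affected, and each path contains at most one child of $v$. So, when all labels have norm at most $2$,

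$$|\nu(a)-\nu_v(a)|\le2|a|,\qquad\max\{\nu(a),\nu_v(a)\}\le2T|a|\qquad\forall a\in\mathbb R^n.\tag{20}$$

The set of projectors of rank at most $2T$ contains a $(1/T)$-net $\mathcal P$ in the spectral norm with at most $(3T)^{n^2}$ elements. Fix $v$ and $P'\in\mathcal P$. Condition on the labels other than those of the children of $v$, and assume that their norms are at most $2$. The function $\beta^{-1}\sum_j\nu_v(P'g_{v,j})$ is then $(2T/\sqrt\beta)$-Lipschitz in the remaining vectors. By (G1),

$$\frac1\beta\sum_j\nu_v(P'g_{v,j})\le\mathbb E_\gamma\,\nu_v(P'\gamma)+1\tag{21}$$

fails with conditional probability at most $\exp(-n\beta/(8T^2))\le e^{-n^3/8}$. Since $M(3T)^{n^2}e^{-n^3/8}\to0$, we may assume that (21) holds for every $v$ and every $P'\in\mathcal P$.

Given any projector $P$ of rank at most $2T$, choose $P'\in\mathcal P$ with $\|P-P'\|_2\le1/T$. By (19), (20) and (21),

$$\frac1\beta\sum_j\nu(Pg_{v,j})\le\frac1\beta\sum_j\nu_v(P'g_{v,j})+8\le\mathbb E_\gamma\,\nu(P'\gamma)+11\le\frac\Lambda8+11\le\frac\Lambda4,$$

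provided $C_0\ge88$. This proves (c). ∎
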